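\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textsf{Birth processes with hidden change points;\\
identification from the first arrival times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unknown rates of a pure birth process jump upwards at $m$ distinct,
positive, exogenous times, which are not observed and whose joint law is
unknown. Under a mild orderliness condition on this law, void for $m=1$, we
prove that the distribution of the first $\max(m,2)$ arrival times determines
the law and all the rates involved, among models with at most $m$ changes.
Fewer arrivals do not suffice. With $\max(m+1,2)$ arrivals, no bound on the
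number of changes is needed. If all arrivals are observed, orderliness can be
replaced by a linear independence condition on the rates.
\end{abstract}

MSC 2020 \textit{subject classification}: 60G55, 60J27, 60K10, 62N05.

\section{Introduction}

Let $0<U_1<\dots<U_m<\infty$ be unobservable random times with joint law $G$,
and call $X_t=\#\{i:U_i\le t\}$ the \emph{regime} at time $t$. Given these
change points, let $\{N_t\}_{t\ge0}$ be a pure birth process that starts from
$0$ and jumps from $k$ to $k+1$ at rate $\lambda_{X_t}(k)$. Its arrival times
are $T_1<T_2<\cdots$. We assume throughout that
\begin{equation}\label{mono}
0<\lambda_0(k)<\lambda_1(k)<\dots<\lambda_m(k),\qquad k=0,1,\dots,
\end{equation}
and we call $\M=(m,\lambda,G)$ a \emph{model}. For $m=1$ this is the
conditionally pure birth (CPB) process of De Santis and Spizzichino \cite{DS},
with an exogenous change point, as in the likelihood computations of their
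Section~3.

As they point out, the process combines two sources of dependence: the arrivals
act on one another (load sharing), and they respond to a common environment. We
ask whether the two can be separated again. \emph{Does the law of $N$ determine
the rates, the number of change points and $G$, and how many arrivals does this
take?}

Fix a horizon $\tau\in(0,\infty]$. Changes that cannot occur before $\tau$ are
irrelevant, so every model with $m\ge1$ is required to satisfy
$P(U_m<\tau)>0$. Two models $\M$ and $\M'$ \emph{agree on $n$ arrivals} if
$\{\min(N_t,n)\}_{t<\tau}$ has the same law in both. For $\tau=\infty$ this
means that $(T_1,\dots,T_n)$ has the same law. Objects that belong to $\M'$
carry a prime.

Let $a_i$ be the left endpoint of the support of $U_i$. We call $\M$
\emph{orderly} if
\begin{equation}\label{ord}
\liminf_{t\downarrow a_i}P(U_{i+1}\le t\mid U_i\le t)=0,\qquad i=1,\dots,m-1.
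\end{equation}
For $m\le1$ there is nothing to check. In general, (\ref{ord}) holds for a
given $i$ if $a_{i+1}>a_i$, if $U_i$ has an atom at $a_i$, if $U_{i+1}-U_i$ is
independent of $U_i$, or if $U_{i+1}-U_i$ has a bounded hazard rate given
$U_i$.

\begin{theorem}\label{t1}
Let $\M$ be an orderly model with $m$ change points, and let $n\ge\max(m,2)$.
Let $\M'$ be a model, orderly or not, that agrees with $\M$ on $n$ arrivals. If
$n=m$, assume also that $m'\le m$. Then
\[
m'=m,\qquad \lambda_i'(k)=\lambda_i(k)\quad(0\le i\le m,\ 0\le k<n),
\]
and $\{X_t\}_{t<\tau}$ has the same law in both models. In particular $G'=G$ if
$\tau=\infty$.
\end{theorem}

The second result places no condition on $G$. Put
\[
\lambda_i[k,r)=\prod_{k\le l<r}\lambda_i(l),\qquad
\pi_i(r)=\lambda_i[0,r),\qquad
\delta_i(k)=\lambda_i(k)-\lambda_{i-1}(k).
\]

\begin{theorem}\label{t2}
Let $\M$ be a model such that, for every $n$, the sequences
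$(\pi_i(r))_{r>n}$, $i=0,\dots,m$, are linearly independent. If a model $\M'$
agrees with $\M$ on every number of arrivals, then the conclusions of
Theorem~\ref{t1} hold, for all $k$.
\end{theorem}

The hypothesis holds if $\pi_{i-1}(r)/\pi_i(r)\to0$ for each $i$. It therefore
covers all proportional rates $\lambda_i(k)=c_i\lambda_0(k)$, and in particular
the Poisson process with several upward changes.

\begin{remark}
The number $\max(m,2)$ cannot be lowered (Proposition~\ref{sharp}). What makes
its sufficiency surprising is that the rates at different counts are unrelated.
Each new arrival brings $m+1$ new unknowns, so the arrivals are not repeated
measurements of one quantity. Moreover, $X$ need not be Markov, and $G$ need not
have a density or finite moments.
\end{remark}

Section~\ref{s2} introduces the main tool, a difference operator of order $s$
that removes from the likelihood all environments with fewer than $s$ changes.
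The theorems are proved in Section~\ref{s3}. Section~\ref{s4} gives an
application and shows that identification can fail with fewer arrivals, without
orderliness, with a change at time $0$, or with a change point that reacts to
the arrivals.

The confounding of contagion with heterogeneity goes back to Feller \cite{Fe};
see also Cane \cite{Ca}. The closest positive results known to us are of two
kinds. For duration models, Elbers and Ridder \cite{ER} and Honor\'e \cite{Ho}
treat a hidden factor that is constant in time, and Botosaru \cite{Bo} treats
one driven by a L\'evy process. For hidden Markov chains, see Ryd\'en \cite{Ry}
on Markov-modulated Poisson processes, and \cite{AMR,HS,HBM} in discrete time.
These works do not cover a non-Markov sequence of changes acting on unknown
count-dependent rates. We know of no earlier identification result for CPB
processes, even for $m=1$. We borrow from \cite{DS} the idea of comparing
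histories that differ by the postponement of an arrival. Passing to the limit
of short durations, as we do in Section~\ref{s3}, is a familiar device in the
literature on duration models.

\section{Mixed differences of the likelihood}\label{s2}

Fix $t\in(0,\tau)$ and let $\Delta_i=\{u:0<u_1<\dots<u_i\le t\}$, where
$\Delta_0$ is a single point. We call $u\in\Delta_i$ a \emph{path with $i$
changes}. We set $u_0=0$, $u_l=\infty$ for $l>i$, and
$x(v)=\#\{l\ge1:u_l\le v\}$. The total variation norm is written $\|\cdot\|$.
Let $Q_i$ be the law of $(U_1,\dots,U_i)$ restricted to the event $\{X_t=i\}$.
Then $Q=\sum_iQ_i$ is the law of the environment up to time $t$, and
\[
p_i:=P(U_i\le t)=\sum_{l\ge i}\|Q_l\|,
\]
with $p_i=0$ for $i>m$.

Given the path $u$, the density of $(T_1,\dots,T_r)$ at
$0=t_0\le t_1\le\dots\le t_r\le t$ is
\[
\ell^r_u(t_1,\dots,t_r)=\prod_{k=0}^{r-1}\lambda_{x(t_{k+1})}(k)
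\exp\Big\{-\int_{t_k}^{t_{k+1}}\lambda_{x(v)}(k)\,dv\Big\}.
\]
The unconditional density is $f_r=\int\ell_u^r\,Q(du)$. It does not depend on
the choice of $t\ge t_r$, and by dominated convergence it is continuous when
its arguments are approached from above. Hence, if two models agree on $n$
arrivals, then
\begin{equation}\label{agree}
f_r=f_r'\quad\text{at every point }0\le t_1\le\dots\le t_r<\tau,
\qquad r\le n.
\end{equation}
Ties and arrivals at time $0$ are included.

Fix $n$. Put $\beta_i(k)=\lambda_i(k+1)-\lambda_i(k)$ for $k<n-1$, and
$\beta_i(n-1)=b_i-\lambda_i(n-1)$, where $b_0,\dots,b_m$ are real numbers.
Define
\begin{equation}\label{L}
L_u(t_1,\dots,t_n)=\prod_{k=0}^{n-1}\lambda_{x(t_{k+1})}(k)
\exp\Big\{\int_0^{t_{k+1}}\beta_{x(v)}(k)\,dv\Big\},
\end{equation}
and write $L_\mu=\int L_u\,\mu(du)$ for a finite signed measure $\mu$ on paths.
The results of this section hold for arbitrary $b_i$. Outside the proof of
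Theorem~\ref{t2} we use them with $b_i=0$, so that $L_u=\ell_u^n$ and
$L_Q=f_n$.

Let $1\le s\le\min(n,m+1)$ and $k_l=n-s+l-1$. To a function $g$ of $n$ ordered
times we associate the function
\begin{equation}\label{norm}
(y_1,\dots,y_s)\longmapsto
\frac{g(0,\dots,0,y_1,\dots,y_s)}{\pi_0(n-s)}
\exp\Big\{-\sum_{l=1}^s\beta_{l-1}(k_l)\,y_l\Big\}.
\end{equation}
Note that the $l$-th variable is normalized with the rates of regime $l-1$. We
denote by $D_sg$ the finite signed measure on $\Delta_s$, when it exists, whose
value on each box
\[
\prod_{l=1}^s(v_l,w_l],\qquad 0\le v_1<w_1\le v_2<\dots<w_s\le t,
\]
is the $s$-fold mixed difference of (\ref{norm}) over the box. These boxes and
the empty set form a generating $\pi$-system, and countably many of them cover
$\Delta_s$. So $D_sg$ is unique.

For $g=L_u$, the function (\ref{norm}) is $\prod_l\varphi_l(y_l)$, where
\begin{equation}\label{phi}
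\varphi_l(y)=\lambda_{x(y)}(k_l)
\exp\Big\{\int_0^y\big[\beta_{x(v)}(k_l)-\beta_{l-1}(k_l)\big]dv\Big\}.
\end{equation}
Thus $D_sL_u$ is the restriction of $d\varphi_1\otimes\dots\otimes d\varphi_s$
to $\Delta_s$, and $D_sL_\mu=\int D_sL_u\,\mu(du)$.

Below, $c$ and $C$ are positive constants that may change from line to line.
They depend on $n$, on the rates and the $b_i$ of the models considered, and on
an upper bound for $t$. They do not depend on paths or on measures.

\begin{lemma}\label{key}
Let $1\le s\le\min(n,m+1)$.
\begin{itemize}
\item[a)] For every path $u$ we have $\|D_sL_u\|\le C$. If $u$ has fewer than
$s$ changes, then $D_sL_u=0$.
\item[b)] If $\mu$ is a positive measure on paths with at least $s$ changes,
then $\|D_sL_\mu\|\ge c\|\mu\|$.
\item[c)] The same inequality holds if $\mu$ is a signed measure on paths with
exactly $s$ changes.
\end{itemize}
\end{lemma}

\begin{proof}
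Write $d\varphi_l=\alpha_l+\rho_l$, where $\alpha_l$ is atomic and $\rho_l$ has
a density bounded by $C$ in absolute value. The atoms of $\alpha_l$ are the
change points of $u$, and by (\ref{mono}) each has mass between $c$ and $C$.
This gives the bound in a).

By (\ref{phi}), $\varphi_l$ is constant on $(u_{l-1},u_l)$, so both $\alpha_l$
and $\rho_l$ vanish there. Expand $\bigotimes_l(\alpha_l+\rho_l)$ into $2^s$
terms, restricted to $\Delta_s$. Each term is carried by the points $y$ such
that $y_l\notin(u_{l-1},u_l)$ for all $l$. At such a point, $y_1>0$ forces
$y_1\ge u_1$. Inductively, $y_l>y_{l-1}\ge u_{l-1}$ forces $y_l\ge u_l$. So
every term is carried by
\begin{equation}\label{supp}
\{y\in\Delta_s:\ y_l\ge u_l\text{ for }l=1,\dots,s\}.
\end{equation}
This set is empty when $u_s=\infty$, which completes a).

Now let $u$ have at least $s$ changes, and put $\bar u=(u_1,\dots,u_s)$. Write
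$D_sL_u=A_u+R_u$, where $A_u$ is the term $\bigotimes_l\alpha_l$. It is a
positive measure with $A_u(\{\bar u\})\ge c_0$, for a constant $c_0>0$. We use
the exponential weight that is customary for Volterra equations,
$e(y)=\exp(-K\sum_ly_l)$. Each term of $R_u$ contains a factor $\rho_l$, so
(\ref{supp}) gives
\[
\int e\,d|R_u|\le\frac CK\,e(\bar u)\le\frac{c_0}2\,e(\bar u),
\]
once $K$ is fixed large enough.

In case b) it follows that
$\int e\,d(D_sL_\mu)\ge\frac{c_0}2\int e(\bar u)\,\mu(du)$. In case c), the
only atom of $A_u$ in $\Delta_s$ is $u$ itself. Hence $\int A_u\,\mu(du)$ is
the measure $A_u(\{u\})\,\mu(du)$, and
\[
\int e\,d|D_sL_\mu|\ge c_0\int e\,d|\mu|-\frac{c_0}2\int e\,d|\mu|.
\]
Both assertions follow, since $e^{-Kst}\le e\le1$ on $\Delta_s$.
\end{proof}

\begin{proposition}\label{stab}
Let $r\le\min(m,n)$, and let $\mu$ be a signed measure on paths with at most
$r$ changes. Then
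\[
\|\mu\|\le C\Big(\Big|\int d\mu\Big|+\sum_{s=1}^r\|D_sL_\mu\|\Big).
\]
\end{proposition}

\begin{proof}
Let $\mu_s$ be the restriction of $\mu$ to $\Delta_s$. Parts a) and c) of
Lemma~\ref{key} give, for $1\le s\le r$,
\[
c\|\mu_s\|\le\|D_sL_{\mu_s}\|\le\|D_sL_\mu\|+C\sum_{i>s}\|\mu_i\|.
\]
Use this for $s=r,r-1,\dots,1$. Finally, $\Delta_0$ is a single point, so
$\|\mu_0\|\le|\int d\mu|+\sum_{s\ge1}\|\mu_s\|$.
\end{proof}

\begin{remark}
Take $s=n=m+1$ and $b_i=0$ in Lemma~\ref{key}~a). Whatever $G$ is, the density
of the first $m+1$ arrival times satisfies
\[
\prod_{l=1}^{m+1}\Big(\frac{\partial}{\partial t_l}-\beta_{l-1}(l-1)\Big)
f_{m+1}=0
\]
in the sense of distributions on $\{0<t_1<\dots<t_{m+1}<\tau\}$.
\end{remark}

\begin{remark}
The remainder $R_u$ has no definite sign. For the same reason, the monotonicity
stated in \cite[Theorem~1]{DS}, which we do not use, needs a further
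hypothesis. Let $m=1$, let $U_1$ be $1$ or $4$ with equal probabilities, and
observe in $[0,3]$ a single arrival, at $t_1\in(1,3)$. The posterior odds of a
change are
\[
\frac{\lambda_1(0)}{\lambda_0(0)}
\exp\{-\delta_1(0)(t_1-1)-\delta_1(1)(3-t_1)\},
\]
which decreases in $t_1$ if $\delta_1(0)>\delta_1(1)$.
\end{remark}

Two models \emph{share the regimes $0,\dots,j$} if $\lambda_i(k)=\lambda'_i(k)$
and $b_i=b_i'$ for all $i\le j$ and $k<n$. In that case $D_s=D_s'$ for
$s\le j+1$, and $L_u=L_u'$ for paths with at most $j$ changes. The next lemma
deals with paths that have one more change.

\begin{lemma}\label{two}
Let $\M$ and $\M'$ share the regimes $0,\dots,j$, where $j+1\le\min(m,m',n)$.
Let $u\in\Delta_{j+1}$, and put
\[
u^-=(u_1,\dots,u_j),\qquad
\theta=\frac{\delta'_{j+1}(n-1)}{\delta_{j+1}(n-1)}>0.
\]
\begin{itemize}
\item[a)] If $j+2\le s\le\min(n,m')$, then $\|D_s'L_u\|\le C(t-u_{j+1})$.
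\item[b)] If $1\le s\le j+1$, then
$\|D_s(L_u'-\theta L_u-(1-\theta)L_{u^-})\|\le C(t-u_{j+1})$.
\end{itemize}
For $s$ as in a), the bound $\|D_s'L_w\|\le C$ holds for every path $w$ of
$\M$.
\end{lemma}

\begin{proof}
The measure $D'_sL_w$ is again a product, whose factors are obtained from
(\ref{phi}) by replacing the subtracted constant $\beta_{l-1}(k_l)$ with
$\beta_{l-1}'(k_l)$. This gives the last assertion.

a) The first $j+1$ factors are unchanged. The argument for (\ref{supp})
therefore shows that $D_s'L_u$ is carried by $\{y_{j+1}\ge u_{j+1}\}$. On this
set $y_{j+2}\in(u_{j+1},t]$, and on that interval the factor of index $j+2$ has
a bounded density.

b) The factors that belong to $L_u'$, $L_u$ and $L_{u^-}$ coincide on
$[0,u_{j+1})$. So the measure in question vanishes on $\{y_s<u_{j+1}\}$. On
$\{y_s=u_{j+1}\}$ the first $s-1$ factors still coincide. The last factors have
atoms $\delta'_{j+1}(n-1)$, $\delta_{j+1}(n-1)$ and $0$ there, multiplied by a
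common exponential, and these cancel by the choice of $\theta$. On
$\{y_s>u_{j+1}\}$ all three last factors have bounded densities.
\end{proof}

\section{Local comparison and proofs of the theorems}\label{s3}

We identify the regimes one at a time. Regime $j+1$ will be read off just after
the earliest time at which it can appear. We first check that this time is the
same in both models.

\begin{lemma}\label{start}
Suppose that $\M$ and $\M'$ agree on $n$ arrivals and share the regimes
$0,\dots,j$, where $j+1\le n$. Then $cp_{j+1}\le p'_{j+1}\le Cp_{j+1}$ for
$t<\tau$. Consequently $m>j$ if and only if $m'>j$, and in that case
$a_{j+1}=a_{j+1}'<\tau$.
\end{lemma}

\begin{proof}
By Lemma~\ref{key}~a) and b), $cp_{j+1}\le\|D_{j+1}f_n\|\le Cp_{j+1}$. The same
holds for $\M'$, with the same operator and the same function. The consequences
follow because each change point of either model occurs before $\tau$ with
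positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Since $X_0=0$, we have $f_r(0,\dots,0)=\pi_0(r)$. By (\ref{agree}), the models
share regime $0$.

Suppose that they share the regimes $0,\dots,j$, and that $j<\max(m,m')$. The
hypotheses give $j+1\le n$: this is clear if $j<m$, while $j=m<m'$ requires
$n>m$. By Lemma~\ref{start}, both $m$ and $m'$ exceed $j$, and
$a:=a_{j+1}=a'_{j+1}$. We show that the models share regime $j+1$.

Write $\eps=t-a$ and $p=p_{j+1}$. Let $t\downarrow a$ along a sequence for
which $p_{j+2}=o(p)$. Such a sequence exists by (\ref{ord}), or trivially if
$m=j+1$. Note that $t-u_{j+1}\le\eps$ almost everywhere for $Q_{j+1}$ and
$Q'_{j+1}$.

\smallskip
\emph{Step 1: a further change is negligible in $\M'$ too.} We claim that
\begin{equation}\label{small}
p'_{j+2}=o(p).
\end{equation}
We may assume $m'\ge j+2$. Then $j+2\le n$, because either $m'\le m=n$ or
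$j+2\le m+1\le n$. Apply $D'_{j+2}$ to the identity $L'_{Q'}=L_Q$. On the left
we use Lemma~\ref{key}~a) and b) for $\M'$. On the right, paths with at most
$j$ changes contribute nothing, since $L_u=L'_u$ for them, and the other paths
are covered by Lemma~\ref{two}. We get
\[
cp'_{j+2}\le\|D'_{j+2}f_n\|\le C(\eps p+p_{j+2}),
\]
which is (\ref{small}). Together with Lemma~\ref{start}, this gives
$\|Q'_{j+1}\|\ge cp$ far enough along the sequence.

\smallskip
\emph{Step 2: comparison of the environments.} Let $\theta$ be as in
Lemma~\ref{two}, and let $Q^-$ be the image of $Q_{j+1}'$ under $u\mapsto u^-$.
Define
\[
\mu=\sum_{i\le j}(Q_i-Q_i')+Q_{j+1}-\theta Q_{j+1}'-(1-\theta)Q^-,
\]
and, for $r\le n$ and $u\in\Delta_{j+1}$,
\[
H_u^r=\ell_u'^{\,r}-\theta\ell_u^r-(1-\theta)\ell_{u^-}^r .
\]
The identity $f_r=f_r'$ can be rearranged as
\begin{equation}\label{dec}
\int\ell_u^r\,\mu(du)=\int H_u^r\,Q_{j+1}'(du)
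+\sum_{i\ge j+2}\Big(\int\ell_u'^{\,r}\,Q_i'(du)-\int\ell_u^r\,Q_i(du)\Big).
\end{equation}
Take $r=n$ and apply $D_s=D_s'$, where $s\le j+1$. The first term on the right
contributes $O(\eps p)$ in norm, by Lemma~\ref{two}~b). The sum contributes
$O(p_{j+2}+p'_{j+2})=o(p)$. Moreover $\int d\mu=p'_{j+2}-p_{j+2}=o(p)$.
Proposition~\ref{stab} now yields
\begin{equation}\label{mu}
\|\mu\|=o(p).
\end{equation}

\smallskip
\emph{Step 3: comparison of the rates.} Let $0\le k<r\le n$, and let $h$ be the
history with $k$ arrivals at time $0$ and $r-k$ arrivals at time $t$. Then
\[
\ell_u^r(h)=\pi_0(k)\,\lambda_{x(t)}[k,r)\,
\exp\Big\{-\int_0^t\lambda_{x(v)}(k)\,dv\Big\}.
\]
The three integrals that occur in $H^r_u(h)$ differ by $O(\eps)$. So, uniformly
for $Q'_{j+1}$-almost all $u$, we have $H_u^r(h)=E_u\,(\kappa+O(\eps))$, where
$c\le E_u\le C$ and
\[
\kappa=\lambda'_{j+1}[k,r)-\theta\lambda_{j+1}[k,r)-(1-\theta)\lambda_j[k,r).
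\]
All conditional densities are bounded. Hence (\ref{dec}) and (\ref{mu}) give
$\int H_u^r(h)\,Q'_{j+1}(du)=o(p)$. Since $\|Q'_{j+1}\|\ge cp$ and $\kappa$
does not depend on $t$, we conclude that $\kappa=0$.

For $r=k+1$ this says that
\begin{equation}\label{lin}
\lambda_{j+1}'(k)=\lambda_j(k)+\theta\,\delta_{j+1}(k),\qquad k<n.
\end{equation}
Since $n\ge2$, we may also take $k=0$ and $r=2$. Substituting (\ref{lin}) into
$\kappa=0$ leaves
\[
(\theta^2-\theta)\,\delta_{j+1}(0)\,\delta_{j+1}(1)=0.
\]
Thus $\theta=1$, and by (\ref{lin}) the models share regime $j+1$.

\smallskip
By induction, $m=m'$ and all regimes are shared. Then $L_{Q-Q'}=f_n-f_n'=0$ for
every $t<\tau$, and Proposition~\ref{stab} gives $Q=Q'$.
\end{proof}

Orderliness served only to make the regimes after $j+1$ negligible. In the next
proof we use additional arrivals to remove them exactly.

\begin{proof}[Proof of Theorem~\ref{t2}]
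The start and the end of the induction are as above. Suppose that
$\lambda_i(k)=\lambda_i'(k)$ for all $i\le j$ and all $k$, and that
$j<\max(m,m')$. By Lemma~\ref{start}, both $m$ and $m'$ exceed $j$, and
$a:=a_{j+1}=a'_{j+1}$. Again write $\eps=t-a$.

Fix $n\ge\max(m,m')$, and now take $b_i=\lambda_i(n)$ and $b_i'=\lambda'_i(n)$.
For $r>n$,
\[
\ell_u^r(t_1,\dots,t_n,t,\dots,t)=L_u(t_1,\dots,t_n)\,W(u)\,\pi_{x(t)}(r),
\]
where
\[
W(u)=\frac1{\pi_{x(t)}(n)}\exp\Big\{-\int_0^t\lambda_{x(v)}(n)\,dv\Big\}.
\]
By linear independence there are finitely many coefficients $\gamma_r$, $r>n$,
such that $\sum_r\gamma_r\pi_i(r)$ equals $1$ for $i=j+1$ and $0$ for all other
$i\le m$. Put $S_i=\sum_r\gamma_r\pi_i'(r)$, so that $S_i=0$ for $i\le j$.
Combining the identities (\ref{agree}) with these coefficients gives
\begin{equation}\label{iso}
L_\nu=\sum_{i=j+1}^{m'}S_iL'_{\nu_i},
\qquad\text{where }\nu=WQ_{j+1},\quad\nu_i=W'Q_i'.
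\end{equation}
The measures $\nu$ and $\nu_i$ are positive.

Apply $D_s'$ to (\ref{iso}), where $j+2\le s\le m'$. Lemmas~\ref{key}
and~\ref{two}~a) give
\[
c|S_s|\,\|\nu_s\|\le C\eps\|\nu\|+C\sum_{i>s}|S_i|\,\|\nu_i\|.
\]
By downward induction on $s$,
\begin{equation}\label{tail}
\sum_{i\ge j+2}|S_i|\,\|\nu_i\|\le C\eps\|\nu\|.
\end{equation}
Next put $\xi=S_{j+1}\nu_{j+1}$ and apply $D_{j+1}$ to (\ref{iso}). We have
$D_{j+1}L_{u^-}=0$. So Lemma~\ref{key}~c), Lemma~\ref{two}~b) and (\ref{tail})
give
\[
c\|\nu-\theta\xi\|\le\|D_{j+1}L_{\nu-\theta\xi}\|\le C\eps(\|\nu\|+\|\xi\|).
\]
For small $\eps$ this implies $\|\xi\|\le C\|\nu\|$, and then
$\|\nu-\theta\xi\|\le C\eps\|\nu\|$.

Finally, let $0\le k\le n$, and evaluate (\ref{iso}) at the history $h$ with
$k$ arrivals at time $0$ and $n-k$ at time $t$. For $u\in\Delta_{j+1}$ with
$u_{j+1}\ge a$, formula (\ref{L}) gives $c\le L_u(h)\le C$ and
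\[
L_u'(h)=(q_k+O(\eps))L_u(h),\qquad
q_k=\frac{\lambda'_{j+1}[k,n)}{\lambda_{j+1}[k,n)}.
\]
Therefore
\[
L_\nu(h)=\frac{q_k}\theta L_\nu(h)+O(\eps)\|\nu\|,
\qquad L_\nu(h)\ge c\|\nu\|.
\]
Since the change points are distinct, $\int_a^vP(X_t=j+1)\,dt>0$ for every
$v>a$. So $\|\nu\|>0$ for values of $t>a$ arbitrarily close to $a$. It follows
that $q_k=\theta$ for every $k\le n$. As $q_n=1$, we obtain
$\lambda'_{j+1}(k)=\lambda_{j+1}(k)$ for all $k<n$. Since $n$ can be taken
arbitrarily large, the induction step is complete.
\end{proof}

\section{Discussion and concluding remarks}\label{s4}

\textbf{Example} \textit{(Load sharing in a changing environment)}. Consider,
as in \cite[Section~4]{DS}, a system of $n\ge2$ identical components. Suppose
that in regime $i$, after $k$ failures, each survivor fails at rate $r_i(k)$,
strictly increasing in $i$. Then $\lambda_i(k)=(n-k)r_i(k)$ for $k<n$, and the
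rates for $k\ge n$ play no role. The components do not interact if $r_i(k)$ is
constant in $k$, and the environment is constant if $m=0$.

By Theorem~\ref{t1}, the joint law of the lifetimes determines all the $r_i(k)$
and $G$ within the class of orderly models with at most $n$ changes. In
particular it shows whether the components interact, whether the environment
changes, or both. For a single change point, two components are enough,
whatever $G$ is. These are statements about the law of the data, as revealed by
many independent systems. They do not give rates of estimation.

\medskip

We now turn to the hypotheses. The formal definition of a CPB process in
\cite{DS} prescribes the marginal law of the change point and the intensity of
$N$ in the joint filtration of $N$ and the change. It thus allows the hazard of
the change to depend on the arrivals, as it may after the random time change of
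\cite[Section~2]{DS}. In this wider class, none of our models with $m=1$ is
identified. The construction is an intertwining in the sense of Rogers and
Pitman \cite{RP}.

\begin{proposition}\label{feed}
Consider a model with $m=1$, let $0<\sigma<1$, and put
\[
\pi_*=\pi_0+\frac{\pi_1-\pi_0}{\sigma},\qquad
\lambda_*(k)=\frac{\pi_*(k+1)}{\pi_*(k)}.
\]
Then $\lambda_*(k)>\lambda_1(k)$ for all $k$. Moreover, $N$ can be realized
together with a time $V>0$ so that, in the filtration generated by $N$ and
$1_{\{V\le t\}}$, its birth rates are $\lambda_0$ before $V$ and $\lambda_*$
after $V$.
\end{proposition}

\begin{proof}
Let $z_k=(1-\sigma)\pi_0(k)/\pi_1(k)\in(0,1)$, so that
$1-z_k=\sigma\pi_*(k)/\pi_1(k)$. Put $\zeta_k=(z_k,1-z_k)$ and
\[
B_k=\begin{pmatrix}\lambda_0(k)&0\\0&\lambda_*(k)\end{pmatrix},\qquad
A_k=\begin{pmatrix}-\lambda_1(k)&\delta_1(k)\\0&-\lambda_*(k)\end{pmatrix}.
\]
By definition, $\zeta_kB_k=\lambda_1(k)\zeta_{k+1}$. Summing the two components
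gives $z_k\lambda_0(k)+(1-z_k)\lambda_*(k)=\lambda_1(k)$. This implies both
$\lambda_*(k)>\lambda_1(k)$ and $\zeta_kA_k=-\lambda_1(k)\zeta_k$.

Run a birth process with rates $\lambda_0$ until $U_1$. If the count is then
$k$, put $V=U_1$ with probability $1-z_k$. Otherwise keep the rates
$\lambda_0$, and let $V$ occur with hazard $\delta_1(N_t)$. From $V$ on, use
the rates $\lambda_*$. This process has the stated intensity.

Given the history up to $U_1$, the density of a continuation is computed as
follows. Start from $\zeta_k$, multiply by $e^{yA_l}$ for a wait of length $y$
at count $l$ and by $B_l$ for an arrival at count $l$, and sum the components
at the end. By the two identities above, the result is the density of a pure
birth process with rates $\lambda_1$. So the process has the law of $N$.
\end{proof}

The same proof shows why a change at time $0$ must be excluded. Take $U_1=0$,
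and let $\delta_1(k)=\delta$ be constant. Then $V$ is exogenous: it equals $0$
with probability $\sigma$ and is otherwise exponential with rate $\delta$. Yet
$N$ is a homogeneous pure birth process, so this change point leaves no trace
in the data.

\begin{proposition}\label{sharp}
Let $\tau=\infty$.
\begin{itemize}
\item[a)] Every model with $m=1$ agrees on one arrival with a model that has
$m'=1$ and $\lambda_1'(0)\ne\lambda_1(0)$.
\item[b)] Let $1\le n<m$, and let $G$ have a density bounded away from zero on
some nonempty open set. Whatever the rates are, there is $G'\neq G$ such that
$(m,\lambda,G)$ and $(m,\lambda,G')$ agree on $n$ arrivals.
\end{itemize}
\end{proposition}

\begin{proof}
a) Until the first arrival, the time $V$ of Proposition~\ref{feed} behaves like
$U_1+Z$. Here $Z$ is independent of $U_1$, equals $0$ with probability
$\sigma$, and is otherwise exponential with rate $\delta_1(0)$. Take the model
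with change point $U_1+Z$ and rates $\lambda_0,\lambda_*$.

b) Choose disjoint intervals $I_l=[v_l,v_l+\eta)$, $l=1,\dots,m$, whose product
lies in the open set. For an integer $q$ and $z\in[0,\eta/q)^m$, let $\Gamma_z$
be the grid of the $q^m$ points with coordinates $v_l+z_l+i_l\eta/q$, where
$0\le i_l<q$. These grids partition $\prod_lI_l$.

The coordinates of one grid cut $[0,\infty)$ into $mq+1$ intervals. Let
$u\in\Gamma_z$. By (\ref{L}), on the ordered part of any product of $n$ of
these intervals, $\ell_u^n$ is a constant multiple of one of the $(m+1)^n$
functions $\exp\sum_k\beta_{i_k}(k)t_{k+1}$. So the $q^m$ densities $\ell_u^n$
lie in a space of dimension at most $[(m+1)(mq+1)]^n$. This is less than $q^m$
for large $q$.

Hence there is a relation $\sum_{u\in\Gamma_z}\gamma(u)\ell_u^n=0$ with
$\max_{\Gamma_z}|\gamma|=1$. It can be chosen measurably in $z$, by normalizing
the first nonzero column of the orthogonal projection onto the kernel of the
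Gram matrix in $L^2$. Integrating over $z$ gives $\int\gamma(u)\ell_u^n\,du=0$.
Integrating this over the arrival times gives $\int\gamma(u)\,du=0$. Now take
$G'(du)=G(du)+\eps\gamma(u)\,du$, with $\eps>0$ small.
\end{proof}

\textbf{Example} \textit{(Theorem~\ref{t1} fails without orderliness)}. Let
$m=m'=n=2$ and $\tau=1/4$. Let the three rates be $1$, $1+d$ and $5$, for every
$k$. Let $U_1$ be uniform on $(0,1/g)$. After $U_1$, let $U_2$ have hazard
$1/(2t)-d$ at times $t<\tau$, and hazard $1$ at later times. We claim that the
choices
\[
(d,g)=(2,1)\qquad\text{and}\qquad(d,g)=(1,4/3)
\]
agree on two arrivals.

Put $Y_t=\lambda_{X_t}(0)-1\in\{0,d,4\}$ and $w_t=\exp(-\int_0^tY_v\,dv)$. For
$s\le t<\tau$,
\[
f_1(t)=e^{-t}E[(1+Y_t)w_t],\qquad f_2(s,t)=e^{-t}E[(1+Y_s)(1+Y_t)w_t].
\]
Since $\partial_tw_t=-Y_tw_t$, these are determined by $S(t)=E[w_t]$ and
$J(s,t)=E[Y_sw_t]$. We have
\[
E[w_t;\,U_1\le s,\,U_2>t]=g\int_0^s\sqrt{u/t}\,du
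=\tfrac23\,g\,s^{3/2}t^{-1/2}.
\]
Hence, for both choices of $(d,g)$,
\begin{align*}
\partial_tS+4S&=4(1-gt)+\tfrac23(4-d)gt=4-\tfrac83t,\\
\partial_tJ+4J&=\tfrac23\,d(4-d)g\,s^{3/2}t^{-1/2}=\tfrac83\,s^{3/2}t^{-1/2}.
\end{align*}
Together with $S(0)=1$ and $J(s,s)=-\partial_sS(s)$, these equations determine
$S$ and $J$, which proves the claim. In both models
$P(U_2\le t\mid U_1\le t)\to1/3$ as $t\downarrow0$. By Theorem~\ref{t2}, later
arrivals do tell them apart.

\medskip

Two questions remain open. We do not know whether the restriction $m'\le m$ is
needed in Theorem~\ref{t1} when $n=m$. Nor do we know whether all the arrivals
together can fail to distinguish two models, when neither is orderly and
neither satisfies the hypothesis of Theorem~\ref{t2}.

\end{document}
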